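\documentclass[11pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[top=1in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Ex}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\Creg}{\mathscr{C}}
\newcommand{\CE}{\mathscr{C}_{\mathrm E}}
\newcommand{\Rreg}{\mathscr{R}}
\newcommand{\Ureg}{\mathscr{U}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\med}{\medskip\par\noindent}

\begin{document}

\title{\huge Capacity Region of the Unconstrained Three-User BB84 Broadcast Channel under Strong Interference}
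\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the three-user classical-quantum broadcast channel of Bernard and Padakandla, receiver 1 obtains a noisy BB84 qubit whose basis is the XOR of the bits sent to receivers 2 and 3 over binary symmetric links. We call the interference strong if neither of these links has more than half the unconstrained capacity of the qubit link. Under strong interference we determine the entire capacity region when the input is unconstrained. For every Hamming cost constraint we also determine the largest rate of receiver 1 when the other two are served at capacity. Coset codes achieve these rates, and shared entanglement does not improve them. When the strong interference condition is strict and the input is unconstrained, the inner bounds obtained by superposing and binning IID codebooks miss part of the region, for any number of auxiliary variables and any fixed number of letters. The converse rests on a sharp inequality: given any quantum side information, a BB84 qubit has at least half the entropy of its two-bit label.
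\end{abstract}

\section{Introduction}

The case for algebraic codes in network information theory usually rests on a comparison of two inner bounds. One shows that coset codes reach a rate point that some scheme based on unstructured IID codebooks misses. Such a comparison does not tell us what the capacity region is. With a quantum receiver (Rx) the missing converse is especially hard to supply, because the usual choices of auxiliary random variables contain past channel outputs, and these are now quantum systems.

The argument for coset codes on broadcast channels goes through \textit{rate loss}: an Rx that does not know the channel state obtains less than one that does, even if the transmitter (Tx) knows the state. It therefore pays to let an Rx decode its interference, and coset codes make a sum of interferers cheap to decode. Building on K\"orner and Marton \cite{KM79}, Padakandla and Pradhan \cite{PP} used this idea to improve on the three-user extension of Marton's inner bound \cite{Marton}. They also identified an optimal corner point of their classical example. Gouiaa and Padakandla \cite{GP} derived coset code inner bounds for three-user classical-quantum broadcast channels (3-CQBCs). For IID-based inner bounds on quantum broadcast channels, see \cite{SW,SHH}.

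Bernard and Padakandla \cite{BP} proposed a non-commutative test case. They first consider a classical-quantum (CQ) channel with state known at the Tx (QSTx), in which the state selects the BB84 basis. They compute its causal capacity and its single-letter non-causal rate. The non-causal capacity is a regularized quantity \cite{BCN}, and their computation gives no upper bound on it. They then let the state be the XOR of two other users' signals and ask how fast Rx 1 can be served when those users operate at capacity. They give a sufficient condition for reaching the state-informed rate, and they separate coset codes from one restricted IID architecture.

Our first result (Prop.~\ref{Prop:Block} in Sec.~\ref{Sec:PTP}) is a rate loss inequality for every block length, every law of the state sequence and every encoder. Whatever bits the Tx chooses, the qubits carry at least as much information about the input as a certain binary symmetric channel (BSC) would carry about the bases. That BSC has half the unconstrained capacity of the qubit link.

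In Sec.~\ref{Sec:BC} we turn this inequality into a converse for the 3-CQBC of \cite{BP}. Suppose that the links to Rxs 2 and 3 are no better than the BSC just described, a condition we call \textit{strong interference}. Theorem~\ref{Thm:Region} gives the whole capacity region if the input is unconstrained, and also for a range of cost constraints if the two links are identical. Theorem~\ref{Thm:Corner} answers the question of \cite{BP} for every cost constraint. For an unconstrained input, it also answers the entanglement-assisted version of the question at all noise levels. Theorem~\ref{Thm:IID} bounds IID-based inner bounds with arbitrarily many layers, and it applies to the numerical example of \cite{BP}. Marton's single-letter bound was recently shown to be suboptimal even for two classical receivers \cite{HLL}. Here the region is known exactly, and for an open set of noise levels every fixed-letter extension falls short of it. We do not determine the unassisted region outside the stated ranges, nor the unassisted non-causal capacity of the QSTx.

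Our converse introduces no auxiliary variables. As in the classical theory of strong interference \cite{CEG}, it compares channels in the more-capable order \cite{KM77}. We use a version of that order that allows quantum side information, in the spirit of the complete orders of \cite{HRS}. The main new step is Lemma~\ref{Lem:BB84}, whose proof uses the purification technique behind channel duality \cite{Renes}. The matching code combines the nested cosets of \cite{KM79,PP} with the usual superposition code for two BSCs.

\med\textbf{Notation.} Logarithms are binary and quantum systems are finite-dimensional. We write $H$ for entropy, $h$ for binary entropy, $a*b=a(1-b)+b(1-a)$, and $\sigma_x,\sigma_z$ for Pauli matrices. \textit{Side information} for a classical variable $A$ is a system $U$ in a joint state $\sum_ap(a)\proj{a}\otimes\omega_a$. The output $O$ of a channel with input $A$ is always generated independently of $U$ given $A$. Thus $I(A;O|U)=H(O|U)-H(O|A)$, and this quantity cannot increase when $U$ is enlarged. For a binary vector $A$ and IID $\Ber(\delta)$ noise $N_\delta$, put
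\[
\sI_\delta(A|U)=I(A;A\oplus N_\delta|U),\qquad
\nu_\delta(\alpha)=h(\alpha*\delta)-h(\delta)\quad\text{for }\alpha\in[0,\tfrac12].
\]
Then $\sI_0(A|U)=H(A|U)$, and $\sI_\delta(A|U)$ is nonincreasing in $\delta\in[0,\frac12]$.

\section{Rate Loss in the BB84 Channel with an Arbitrary State Sequence}
\label{Sec:PTP}

We first recall the QSTx of \cite{BP}.

\begin{ex}
\label{Ex:PTP}
Let $\psi_{0,0},\psi_{1,0},\psi_{0,1},\psi_{1,1}$ be the projectors onto $\ket0,\ket1,\ket+,\ket-$. Fix $\delta_1\in[0,\frac12)$ and $\tau\in(0,\frac12]$. On input $x\in\F$ and state $s\in\F$, the output qubit $B$ is in the state
\[
\rho_{x,s}=(1-\delta_1)\psi_{x,s}+\delta_1\psi_{x\oplus1,s}.
\]
A code of length $n$ must have expected input weight at most $n\tau+o(n)$. We call the input unconstrained if $\tau=\frac12$.
\end{ex}

For $\tau=\frac12$, none of our upper bounds uses the weight condition. Define
\begin{equation}
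\begin{gathered}
C_1=h(\tau*\delta_1)-h(\delta_1),\qquad
J=h\!\left(\frac12+\frac{(1-2\delta_1)(1-2\tau)}{2\sqrt2}\right)-h(\delta_1),\\
\Delta=J-C_1,\qquad C_*=\tfrac12\bigl(1-h(\delta_1)\bigr),
\end{gathered}
\end{equation}
and let $\delta_*\in(\delta_1,\frac12)$ satisfy $1-h(\delta_*)=C_*$. For independent $X\sim\Ber(\tau)$ and $S\sim\Ber(\frac12)$ we have $C_1=I(X;B|S)$, $J=I(XS;B)$ and $\Delta=I(S;B)$. In \cite{BP}, $C_1$ and $J$ are called $C_{\rm ED}$ and $C_{\rm joint}$. If $\tau=\frac12$, then $J=C_1=2C_*$ and $\Delta=0$.

Whenever $X^n$ has expected weight at most $n\tau$, all side information $U$ satisfies
\begin{equation}
\label{Eq:Easy}
I(X^nS^n;B^n|U)\le nJ,\qquad I(X^n;B^n|S^nU)\le nC_1.
\end{equation}
Both bounds follow from subadditivity and concavity of entropy. For the first, the $\sigma_x$ and $\sigma_z$ Bloch components of $\rho_{x,s}$ add up to $(-1)^x(1-2\delta_1)$. Hence the time-averaged output has Bloch length at least $(1-2\delta_1)(1-2\tau)/\sqrt2$.

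The harder task is a lower bound. We label the four states by $G=(G_1,G_2)=(X,X\oplus S)$, so that $S=G_1\oplus G_2$.

\begin{lemma}
\label{Lem:BB84}
For every law of $(X,S)$ and all side information $U$,
\begin{equation}
\label{Eq:Half}
I(XS;B|U)\ge\tfrac12\,\sI_{\delta_1}(G|U).
\end{equation}
For $\delta_1=0$ this reads $H(B|U)\ge\frac12H(XS|U)$.
\end{lemma}

The constant $\frac12$ is optimal, since a uniform label with trivial $U$ gives equality.

\begin{proof}
First let $\delta_1=0$. Number the labels $00,01,11,10$ by $\theta=0,1,2,3\in\mathbb Z_4$. They correspond to $\ket0,\ket+,\ket1,\ket-$. With $\ket{e_0}=(\ket0+i\ket1)/\sqrt2$ and $\ket{e_1}=(\ket0-i\ket1)/\sqrt2$, the state numbered $\theta$ is, up to a phase,
\[
\ket{\psi_\theta}=\bigl(\ket{e_0}+i^\theta\ket{e_1}\bigr)/\sqrt2 .
\]
Let $\ket{\omega_\theta}_{UU'}$ purify the state of $U$ given $\theta$, and put
\[
\ket\Psi=\sum_\theta\sqrt{p(\theta)}\,\ket\theta_A\ket{\omega_\theta}_{UU'},\qquad
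\Lambda=\sum_\theta i^\theta\proj\theta_A .
\]
Let $F=AU'$. For $k\in\mathbb Z_4$, let $\gamma_k$ be the marginal of $\Lambda^k\ket\Psi$ on $F$. We claim that
\begin{equation}
\label{Eq:Dual}
H(\gamma_k)=H(U),\qquad
H\!\left(\frac{\gamma_k+\gamma_{k+1}}2\right)=H(BU),\qquad
H\!\left(\frac14\sum_k\gamma_k\right)=H(GU).
\end{equation}
The first identity holds because $\Lambda^k\ket\Psi$ purifies $U$. For the second, the vector
\[
\sum_\theta\sqrt{p(\theta)}\,\ket\theta\ket{\omega_\theta}\ket{\psi_\theta}
=\frac{\ket\Psi\ket{e_0}+\Lambda\ket\Psi\ket{e_1}}{\sqrt2}
\]
purifies $BU$ and has marginal $(\gamma_0+\gamma_1)/2$ on $F$. The other values of $k$ follow on conjugating by $\Lambda^k$. For the third, averaging over $k$ removes all terms that are off-diagonal in $\theta$, and $U$ and $U'$ have the same entropy given $\theta$.

Now draw $k$ uniformly, prepare $F$ in the state $\gamma_k$, and let $(K_1,K_2)$ be the two-bit label numbered $k$. The bits $K_1,K_2$ are independent, so strong subadditivity gives
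\[
H(F|K_1)+H(F|K_2)\ge H(F)+H(F|K_1K_2).
\]
Fixing either bit leaves two cyclically adjacent values of $k$. By \eqref{Eq:Dual}, the inequality says $2H(BU)\ge H(GU)+H(U)$. This is $H(B|U)\ge\frac12H(G|U)$.

For general $\delta_1$, note that the pure state with label $g$ is
\[
\frac12\left[I+(-1)^{g_1}\frac{\sigma_z+\sigma_x}2+(-1)^{g_2}\frac{\sigma_z-\sigma_x}2\right].
\]
Flipping each bit of the label independently with probability $\delta_1$ multiplies the Bloch vector by $1-2\delta_1$, and so produces $\rho_{x,s}$. Applying the pure case to the label $\widetilde G=G\oplus N_{\delta_1}$, we obtain
\[
I(XS;B|U)=H(B|U)-h(\delta_1)\ge\tfrac12\bigl[H(\widetilde G|U)-2h(\delta_1)\bigr]=\tfrac12\sI_{\delta_1}(G|U).\qedhere
\]
\end{proof}

Since $U$ may contain the other output qubits, the lemma extends to blocks. The three comparison lemmas used for this are proved in Appendix~\ref{App:Compare}.

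\begin{proposition}
\label{Prop:Block}
Let $\delta\in[\delta_1,\frac12)$ and $p_\delta=\min\{1,C_*/(1-h(\delta))\}$. For every $n$, every law of $(X^n,S^n)$ and all side information $U$,
\[
I(X^nS^n;B^n|U)\ge p_\delta\,\sI_\delta(S^n|U).
\]
In particular, the factor $p_\delta$ equals $1$ for all $\delta\ge\delta_*$.
\end{proposition}

\begin{proof}
For $n=1$, Lemmas~\ref{Lem:BB84}, \ref{Lem:XOR} and \ref{Lem:Gerber}(a) give, in this order,
\[
I(XS;B|U)\ge\tfrac12\sI_{\delta_1}(G|U)\ge\tfrac12\sI_{\delta_1}(S|U)\ge p_\delta\,\sI_\delta(S|U).
\]
The last expression is the conditional mutual information of the channel that outputs $Y=S\oplus N_\delta$ with probability $p_\delta$ and an erasure otherwise. Lemma~\ref{Lem:Tensor} therefore gives $I(X^nS^n;B^n|U)\ge\E_{\mathcal A}\,\sI_\delta(S_{\mathcal A}|U)$, where $\mathcal A$ is the random set of unerased positions. By the chain rule and monotonicity in the side information,
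\[
\sI_\delta(S_{\mathcal A}|U)\ge\sum_{t\in\mathcal A}I(S_t;Y_t|Y^{t-1}U).
\]
The right side has expectation $p_\delta\,\sI_\delta(S^n|U)$.
\end{proof}

Consider any sequence of reliable codes of rate $R_1$ for a uniform message $M_1$. We allow entanglement assistance. This means that the parties share a state independent of the message, and the Tx obtains its input by measuring its share. Let $E$ be the rest of the shared state, so that $I(M_1;E)=0$. Fano's inequality, the Holevo bound, \eqref{Eq:Easy} and Prop.~\ref{Prop:Block} give
\begin{align}
nR_1&\le I(M_1;B^n|E)+o(n)\nonumber\\
&=I(X^nS^n;B^n|E)-I(X^nS^n;B^n|M_1E)+o(n)\nonumber\\
&\le nJ-p_\delta\,\sI_\delta(S^n|M_1E)+o(n)
\label{Eq:Loss}
\end{align}
for every $\delta\in[\delta_1,\frac12)$. Nothing has been assumed about the law of $S^n$. For IID states we obtain the following.

\begin{proposition}
\label{Prop:PTP}
In Ex.~\ref{Ex:PTP}, let the states be IID uniform and known non-causally at the Tx only. The capacity is at most $J-C_*$, with or without entanglement. If $\tau=\frac12$, the entanglement-assisted capacity is exactly $C_*=\frac12C_1$.
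\end{proposition}

\begin{proof}
Here $S^n$ is independent of $(M_1,E)$, so $\sI_{\delta_*}(S^n|M_1E)=nC_*$. The upper bound follows from \eqref{Eq:Loss}.

Let $\tau=\frac12$. To send a bit $v$ in state $s$, the Tx measures its half of $(\ket{00}+\ket{11})/\sqrt2$ in basis $s$ and obtains $z$. It inputs $x=z\oplus v$, which is uniform. The Rx then holds
\[
\tfrac14\bigl[I+(-1)^v(1-2\delta_1)P_s\otimes P_s\bigr],\qquad P_0=\sigma_z,\quad P_1=\sigma_x .
\]
It measures the commuting observables $P_0\otimes P_0$ and $P_1\otimes P_1$. For uniform $s$, the two outcomes differ with probability $\frac12$, and then they say nothing about $v$. Otherwise their common value is $v$ seen through a BSC$(\delta_1)$. This channel has capacity $C_*=J-C_*$.
\end{proof}

So for $\tau=\frac12$ the true non-causal capacity is at most half the state-informed capacity. General expressions for assisted capacities with state, involving a quantum auxiliary system, appear in \cite{Dupuis,Pereg}.

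\section{Capacity Region of the BB84 $3$-CQBC and Optimality of Coset Codes}
\label{Sec:BC}

We now let the state be produced by the signals of two other users.

\begin{ex}[{\cite[Ex.~2]{BP}}]
\label{Ex:BC}
The input is $(X_1,X_2,X_3)\in\F^3$, and $S=X_2\oplus X_3$. Rx $1$ obtains $B$ in the state $\rho_{X_1,S}$ of Ex.~\ref{Ex:PTP}, and $X_1$ obeys the cost constraint of that example. For $j=2,3$, Rx $j$ obtains $Y_j=X_j\oplus N_{\delta_j}$. The three links act independently. We assume $0\le\delta_2\le\delta_3<\frac12$ and put $C_j=1-h(\delta_j)$ for $j=2,3$.
\end{ex}

The Tx sends independent uniform messages $M_1,M_2,M_3$, and Rx $j$ must decode $M_j$ with vanishing average error. Let $\Creg$ be the capacity region. Let $\CE\supseteq\Creg$ be the capacity region when the four parties may share any entangled state. \textit{Strong interference} is the condition
\begin{equation}
\label{Eq:Strong}
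C_2\le C_*.
\end{equation}
For $\delta_1=0$ it holds whenever $\delta_2\ge0.111$.

The trade-off is as follows. If the Tx keeps $X_2=X_3$, then Rx 1 knows the basis, but Rxs 2 and 3 share a single degraded broadcast channel. They can gain only by letting $X_2$ and $X_3$ differ. By \eqref{Eq:Loss}, each bit of difference that is visible to Rx 2 costs Rx 1 one bit. Coset codes achieve exactly this exchange.

For $\alpha\in[0,\frac12]$, let $\Rreg(\alpha)$ be the set of nonnegative triples satisfying
\begin{equation}
\label{Eq:Region}
R_1\le J,\qquad R_2\le C_2,\qquad R_3\le1-h(\alpha*\delta_3),\qquad
R_1+R_2\le J+h(\alpha*\delta_2)-h(\delta_2),
\end{equation}
and let $\Rreg=\bigcup_\alpha\Rreg(\alpha)$.

\begin{theorem}
\label{Thm:Region}
Assume \eqref{Eq:Strong}. For every $\tau$ we have $\CE\subseteq\Rreg$, and every point of $\Rreg$ with $R_3\ge\Delta$ lies in $\Creg$. Moreover,
\[
\Creg=\CE=\Rreg
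\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\tau=\frac12$;
\item[(ii)] $\delta_2=\delta_3$ and $C_2\ge\Delta$.
\end{itemize}
In case (ii) the region is given by $R_1\le J$, $R_2\le C_2$, $R_3\le C_2$ and $R_1+R_2+R_3\le J+C_2$.
\end{theorem}

\begin{proof}
\emph{Converse.} Take a sequence of reliable assisted codes, and let $E$ comprise the shares of all three Rxs. It is independent of the messages. The bound $R_1\le J$ follows from \eqref{Eq:Loss}, and $R_2\le C_2$ follows from $I(M_2;Y_2^n|E)\le nC_2$. Define $\alpha_n\in[0,\frac12]$ by
\[
\sI_{\delta_2}(X_3^n|M_1M_3E)=n\,\nu_{\delta_2}(\alpha_n).
\]
Note that this measures the signal of Rx 3 at the noise level of Rx 2. By Lemma~\ref{Lem:Gerber}(b),
\begin{align}
nR_3-o(n)&\le I(M_3;Y_3^n|M_1E)
=\sI_{\delta_3}(X_3^n|M_1E)-\sI_{\delta_3}(X_3^n|M_1M_3E)\nonumber\\
&\le nC_3-n\nu_{\delta_3}(\alpha_n)=n\bigl(1-h(\alpha_n*\delta_3)\bigr).
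\label{Eq:R3}
\end{align}
Since $X_2^n=X_3^n\oplus S^n$, Lemma~\ref{Lem:XOR} gives
\begin{align}
nR_2-o(n)&\le I(M_2;Y_2^n|M_1M_3E)\le\sI_{\delta_2}(X_2^n|M_1M_3E)\nonumber\\
&\le\sI_{\delta_2}(X_3^n|M_1M_3E)+\sI_{\delta_2}(S^n|M_1M_3E)\nonumber\\
&\le n\nu_{\delta_2}(\alpha_n)+\sI_{\delta_2}(S^n|M_1E).
\label{Eq:R2}
\end{align}
By \eqref{Eq:Strong} we have $\delta_2\ge\delta_*$, so $p_{\delta_2}=1$. Adding \eqref{Eq:Loss} with $\delta=\delta_2$ to \eqref{Eq:R2} gives $R_1+R_2\le J+\nu_{\delta_2}(\alpha_n)+o(1)$. Hence the rate triple lies in $\Rreg(\alpha)$ for any limit point $\alpha$ of $(\alpha_n)$.

\med\emph{Achievability.} Fix $\alpha$, and put
\[
\lambda_j=1-h(\alpha*\delta_j)\ \ (j=2,3),\qquad
\nu=\nu_{\delta_2}(\alpha)=C_2-\lambda_2,\qquad
R'=\min\{C_1,J-\lambda_2\}.
\]
Prop.~\ref{Prop:Block} with $n=1$ shows $J\ge C_*$, so $\lambda_3\le\lambda_2\le J$. We prove that
\begin{equation}
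\label{Eq:Corners}
(R',\,C_2,\,\lambda_3)\in\Creg\qquad\text{and}\qquad(R'+\lambda_2,\,\nu,\,\lambda_3)\in\Creg .
\end{equation}
Below, every positive rate is reduced by an arbitrarily small amount, and a codebook of rate zero has one word.

Choose $k_3\le k_2$ with $k_j\approx n\lambda_j$, and embed $\F^{k_3}$ in $\F^{k_2}$ by padding with zeros. Draw the following independently:
\begin{itemize}
\item a uniform matrix $\mathbf G\in\F^{k_2\times n}$ and uniform vectors $b_2,b_3\in\F^n$;
\item IID $\Ber(\alpha)$ words $V(m_2)$, where $m_2$ has rate $\nu$;
\item IID $\Ber(\tau)$ words $X(m_1,w)$, where $m_1$ has rate $R'$ and $w\in\F^{k_2}$.
\end{itemize}
Given independent uniform indices $m_1$, $m_2$, $a\in\F^{k_2}$ and $m_3\in\F^{k_3}$, set $w=a\oplus m_3$ and send
\[
X_1^n=X(m_1,w),\qquad X_2^n=a\mathbf G\oplus b_2\oplus V(m_2),\qquad X_3^n=m_3\mathbf G\oplus b_3\oplus V(m_2).
\]
The word $V(m_2)$ is added on both links, so it cancels in $S^n=w\mathbf G\oplus b_2\oplus b_3$.

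The words of a random coset code are uniform and pairwise independent. Averaged over the ensemble, $V(m_2)\oplus N_{\delta_j}$ is IID $\Ber(\alpha*\delta_j)$ noise, independent of these words. Hence Rx 3 can decode $m_3$ and Rx 2 can decode $a$. Rx 2 then subtracts $a\mathbf G\oplus b_2$ and decodes $m_2$. By Lemma~\ref{Lem:Decode} in Appendix~\ref{App:Decode}, Rx 1 can decode $(m_1,w)$. The expected positive part of $\mathrm{wt}(X_1^n)/n-\tau$ also tends to zero. So some realization of the code is reliable and meets the cost constraint.

Since Rx 2 learns $a$ and Rx 1 learns $w$, these $k_2$ bits can be assigned to either user. If $a$ is a message for Rx 2, we obtain the first point in \eqref{Eq:Corners}. If $w$ is a message for Rx 1 and $a=w\oplus m_3$, we obtain the second.

If $\lambda_2\ge\Delta$, then $R'=J-\lambda_2$. The two points in \eqref{Eq:Corners} are then the dominant vertices of $\Rreg(\alpha)$, so $\Rreg(\alpha)\subseteq\Creg$. If $\Rreg(\alpha)$ contains a point with $R_3\ge\Delta$, then $\lambda_2\ge\lambda_3\ge\Delta$, so that point is achievable. In case (i) we have $\Delta=0$, and this covers all of $\Rreg$.

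In case (ii), adding the last two inequalities of \eqref{Eq:Region} shows that $\Rreg$ lies in the stated polytope. Its dominant vertices are $(J-C_2,C_2,C_2)$, $(J,C_2,0)$ and $(J,0,C_2)$. The first is given by \eqref{Eq:Corners} with $\alpha=0$. For the second, the Tx takes $(X_1^n,S^n)$ from a point-to-point CQ code of rate $J$ and $X_2^n$ from a BSC code of rate $C_2$. It then sets $X_3^n=X_2^n\oplus S^n$. The third is symmetric.
\end{proof}

We next answer the question posed in \cite{BP}. Let $R_1^\star$ and $R_{1,\rm E}^\star$ be the largest $R_1$ for which $(R_1,C_2,C_3)$ lies in $\Creg$ and in $\CE$, respectively.

\begin{theorem}
\label{Thm:Corner}
\leavevmode
\begin{itemize}
\item[(a)] Under \eqref{Eq:Strong}, $R_1^\star=R_{1,\rm E}^\star=\min\{C_1,J-C_2\}$ for every $\tau$.
\item[(b)] If $\tau=\frac12$, then $R_{1,\rm E}^\star=J-\min\{C_2,C_*\}$ at all noise levels.
\item[(c)] If $\tau=\frac12$ and $\delta_1\le\delta_2=\delta_3$, then $\CE$ is the set of nonnegative triples with
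\[
R_1\le J,\qquad R_2,R_3\le C_2,\qquad R_1+\min\{1,C_*/C_2\}\,(R_2+R_3-C_2)\le J .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Achievability is \eqref{Eq:Corners} with $\alpha=0$. In \eqref{Eq:Region}, $R_3=C_3$ forces $\alpha=0$, so $R_1\le J-C_2$. It remains to show $R_1\le C_1$. For $j=2,3$,
\[
nC_j-o(n)\le I(M_j;Y_j^n|E)\le nC_j-\sI_{\delta_j}(X_j^n|M_jE).
\]
Lemma~\ref{Lem:Gerber}(b) with $\delta=0$ now gives $H(X_j^n|M_jE)=o(n)$. Hence $H(S^n|M_2M_3E)=o(n)$, and by \eqref{Eq:Easy},
\[
nR_1-o(n)\le I(X_1^nS^n;B^n|M_2M_3E)\le H(S^n|M_2M_3E)+nC_1=nC_1+o(n).
\]

(b) By (a) we may assume $C_2>C_*$. The bounds \eqref{Eq:R3} and \eqref{Eq:R2} did not use \eqref{Eq:Strong}. At $(R_2,R_3)=(C_2,C_3)$ they give $\alpha_n\to0$ and $\sI_{\delta_2}(S^n|M_1E)\ge nC_2-o(n)$. Lemma~\ref{Lem:Gerber}(b) then gives $\sI_{\delta_*}(S^n|M_1E)\ge nC_*-o(n)$, and \eqref{Eq:Loss} yields $R_1\le J-C_*$.

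For achievability, serve Rxs 2 and 3 with independent uniformly random codebooks. Averaged over these, $S^n$ is uniform and independent of $M_1$. So the code of Prop.~\ref{Prop:PTP} serves Rx 1 at rate $C_*=J-C_*$.

(c) Adding \eqref{Eq:R3} and \eqref{Eq:R2} gives $n(R_2+R_3-C_2)\le\sI_{\delta_2}(S^n|M_1E)+o(n)$. Together with \eqref{Eq:Loss} for $\delta=\delta_2$, this proves the last inequality. The others are single-user bounds. The dominant vertices are the point in (b), and $(J,C_2,0)$ and $(J,0,C_2)$. The last two are achieved as in the proof of Theorem~\ref{Thm:Region}.
\end{proof}

By (a), under \eqref{Eq:Strong} the triple $(C_1,C_2,C_3)$ is achievable exactly when $C_1+C_2\le J$. So in this regime the sufficient condition of \cite{BP} is also necessary, up to its boundary. By (b), if $\tau=\frac12$ and $C_2>C_*$, then $\CE$ contains a point outside $\Rreg$. Thus \eqref{Eq:Strong} cannot be weakened in the assisted part of Theorem~\ref{Thm:Region}.

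\med\textbf{Unstructured IID inner bounds.} We define a region that covers message splitting, superposition and Marton binning with any number of layers, applied to $k$ channel uses at a time.

Take a finite partially ordered set of layers. Call a set of layers \textit{closed} if it contains all predecessors of its members. Layer $\ell$ has a finite-valued variable $U_\ell$, and its codebook is superposed on those of its predecessors, whose variables we denote by $U_{<\ell}$. These variables are jointly distributed with $(X_1^k,X_2^k,X_3^k)$, where $X_1^k$ has expected weight at most $k\tau$.

Layer $\ell$ has a bin rate $\beta_\ell\ge0$ and carries a part of $M_j$ of rate $\mu_{j\ell}\ge0$, so that $kR_j=\sum_\ell\mu_{j\ell}$. Rx $j$ decodes into a closed set $D_j$ that contains every layer with $\mu_{j\ell}>0$. For closed $T$, put
\[
\mu(T)=\sum_{\ell\in T}\sum_j\mu_{j\ell},\qquad
r(T)=\mu(T)+\sum_{\ell\in T}\bigl[\beta_\ell-H(U_\ell|U_{<\ell})\bigr]+H(U_T).
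\]
With $(O_1,O_2,O_3)=(B^k,Y_2^k,Y_3^k)$, the standard covering and packing conditions \cite{EK} are
\begin{align}
r(T)&\ge\mu(T)&&\text{for all closed }T,\label{Eq:Cover}\\
r(D_j)-r(T)&\le I(U_{D_j};O_j|U_T)&&\text{for all closed }T\subseteq D_j\text{ that omit a layer with }\mu_{j\ell}>0.\label{Eq:Pack}
\end{align}
The restriction on $T$ in \eqref{Eq:Pack} allows non-unique decoding. A time-sharing variable is a layer of rate zero. Let $\Ureg_k$ be the closure of the set of all triples obtained in this way. The CQ version of the unstructured region of \cite[Thm.~2]{PP} is the special case with one common, three pairwise and three private layers, together with time sharing. It is therefore contained in $\Ureg_1$.

\begin{theorem}
\label{Thm:IID}
Assume $C_2<C_*$, and let $(R_1,C_2,C_3)\in\Ureg_k$ for some $k\ge1$. Then $R_1<J-C_2$. If $k=1$, then
\[
R_1\le J-\min\{C_2+C_3,\,C_*\}.
\]
\end{theorem}

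\begin{proof}
Since $J\ge C_*$, we may assume $R_1>0$. Take a sequence of the above configurations whose rates tend to $(R_1,C_2,C_3)$. The symbol $o(1)$ refers to this sequence, with $k$ fixed. We write $T$ for $U_T$ inside information quantities and drop the superscript $k$. Since $r(T)-H(U_T)$ is additive over layers, closed sets satisfy
\begin{equation}
\label{Eq:Mod}
r(T\cup T')=r(T)+r(T')-r(T\cap T')-I(T;T'|T\cap T').
\end{equation}
Also, $r\ge0$ by \eqref{Eq:Cover}.

\med\emph{Step 1: Rxs 2 and 3.} Let $D=D_2\cup D_3$ and $Q=D_2\cap D_3$. Covering gives $r(D)\ge k(C_2+C_3)-o(1)$. Packing with $T=\emptyset$ gives $r(D_j)\le kC_j-\sI_{\delta_j}(X_j|D_j)$ for $j=2,3$. Insert these in \eqref{Eq:Mod} for $D_2$ and $D_3$, and use Lemma~\ref{Lem:Gerber}(b) with $\delta=0$. We find that $r(D)=k(C_2+C_3)+o(1)$ and
\begin{equation}
\label{Eq:Small}
r(Q)+I(D_2;D_3|Q)+H(X_2|D_2)+H(X_3|D_3)=o(1).
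\end{equation}

\med\emph{Step 2: Rx 1.} Let $K=D_1\cap D$. Covering for $D_1\cup D$, together with \eqref{Eq:Mod} and Step 1, gives
\[
kR_1\le r(D_1)-r(K)-I(D_1;D|K)+o(1).
\]
Packing, \eqref{Eq:Easy} and Prop.~\ref{Prop:Block} give $r(D_1)\le I(D_1;B)\le kJ-\sI_{\delta_*}(S|D_1)$. Moreover,
\[
\sI_{\delta_*}(S|K)-\sI_{\delta_*}(S|D_1)\le I(D_1;S|K)\le I(D_1;D|K)+H(S|D),
\]
and $H(S|D)=o(1)$ by \eqref{Eq:Small}. Hence $kR_1\le kJ-r(K)-\sI_{\delta_*}(S|K)+o(1)$. Put $F=K\cup Q$. Since $r(F)\le r(K)+r(Q)$ and $F\supseteq K$, it follows that
\begin{equation}
\label{Eq:F}
kR_1\le kJ-r(F)-\sI_{\delta_*}(S|F)+o(1).
\end{equation}

\med\emph{Step 3: splitting $F$.} For $j=2,3$, let $F_j=F\cap D_j$ and $u_j=\sI_{\delta_j}(X_j|F_j)/(kC_j)\in[0,1]$. Then $F_2\cup F_3=F$ and $F_2\cap F_3=Q$. By \eqref{Eq:Mod} and \eqref{Eq:Small}, $r(F)=r(F_2)+r(F_3)-o(1)$. We also have
\[
r(F_j)\ge kC_j(1-u_j)-o(1).
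\]
If $F_j$ omits a layer with $\mu_{j\ell}>0$, this follows from \eqref{Eq:Pack} and $r(D_j)\ge\mu(D_j)$. Otherwise it follows from $r(F_j)\ge\mu(F_j)$. Next,
\[
\sI_{\delta_*}(S|F)\ge\sI_{\delta_*}(X_2|F_2D_3X_3)\ge\sI_{\delta_*}(X_2|F_2)-I(X_2;D_3X_3|F_2).
\]
Because $Q\subseteq F_2\subseteq D_2$, the last term is at most $I(D_2;D_3|Q)+H(X_2|D_2)+H(X_3|D_3)=o(1)$. The same holds with the indices 2 and 3 exchanged. Thus \eqref{Eq:F} becomes
\begin{equation}
\label{Eq:Final}
R_1\le J-C_2(1-u_2)-C_3(1-u_3)-\frac1k\max_{j=2,3}\sI_{\delta_*}(X_j|F_j)+o(1).
\end{equation}

If $k=1$, Lemma~\ref{Lem:Gerber}(a) gives $\sI_{\delta_*}(X_j|F_j)\ge C_*u_j$. With $u=\max\{u_2,u_3\}$, the amount subtracted from $J$ in \eqref{Eq:Final} is at least $(C_2+C_3)(1-u)+C_*u$. This proves the bound for $k=1$.

For general $k$, suppose $R_1\ge J-C_2$. Since $\sI_{\delta_*}(X_2|F_2)\ge kC_2u_2$, \eqref{Eq:Final} forces $u_3\to1$. The information $\sI_{\delta_3}$ is continuous on the compact set of laws on $\F^k$. It equals $kC_3$ only at the uniform law, because the transition matrix of BSC$(\delta_3)^{\otimes k}$ is invertible. Hence the conditional law of $X_3$ given $F_3$ tends in probability to the uniform law, and $\sI_{\delta_*}(X_3|F_3)\to kC_*$. Now \eqref{Eq:Final} gives $R_1\le J-C_*<J-C_2$, a contradiction.
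\end{proof}

Theorems~\ref{Thm:Corner}(a) and \ref{Thm:IID} together give the following.

\begin{corollary}
If $\Delta\le C_2<C_*$, then $(J-C_2,C_2,C_3)$ lies in $\Creg$ but in no $\Ureg_k$. If $C_2\le\Delta<\min\{C_2+C_3,C_*\}$, then $(C_1,C_2,C_3)$ lies in $\Creg$ but not in $\Ureg_1$.
\end{corollary}

For example, take $\tau=\frac12$, $\delta_1=0$ and $C_2=C_3=\frac14$. Then $R_1^\star=\frac34$, while $\Ureg_1$ allows at most $\frac12$. For the parameters of \cite{BP}, namely $\tau=0.05$, $\delta_1=0$, $\delta_2=0.158$ and $\delta_3=0.159$, we get $R_1^\star=C_1\approx0.286$, while $\Ureg_1$ allows at most $J-\frac12\approx0.184$.

\med\textbf{Other pairs of bases.} The BB84 geometry provides the threshold $C_*$. With a cruder threshold, the same region arises for any two bases that have no vector in common.

\begin{proposition}
In Ex.~\ref{Ex:BC}, let $X_1$ range over $d$ symbols with no cost constraint. Let Rx 1 obtain the pure state $\ket{\phi_{X_1,S}}$, where $(\phi_{x,0})_x$ and $(\phi_{x,1})_x$ are orthonormal bases of $\mathbb C^d$. Suppose $c=\max_{x,y}|\langle\phi_{x,0}|\phi_{y,1}\rangle|<1$, and let $m$ be an integer with $dc^m\le\frac12$. If $C_2\le1/(2m)$, then $\Creg=\CE=\Rreg$ with $J=\log d$.
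\end{proposition}

\begin{proof}
We use unambiguous discrimination from several copies, as in \cite{Chefles}. By Gershgorin's theorem, the Gram matrix of the $2d$ vectors $\phi_{x,s}^{\otimes m}$ is at least $\frac12I$. So for suitable vectors $\xi_{x,s}$, an isometry maps them to $2^{-1/2}\ket{x,s}\oplus\xi_{x,s}$. From $m$ copies one can therefore learn $(x,s)$ with probability $\frac12$ and declare an erasure otherwise. Subadditivity, data processing and Lemma~\ref{Lem:Gerber}(a) give
\[
I(X_1S;B|U)\ge\frac1{2m}H(S|U)\ge\sI_{\delta_2}(S|U).
\]
By Lemma~\ref{Lem:Tensor}, \eqref{Eq:Loss} holds for $\delta=\delta_2$ with factor $1$. The converse of Theorem~\ref{Thm:Region} then applies unchanged.

For achievability, use the same code with uniform words $X(m_1,w)$ and $R'=\log d-\lambda_2$. Given the transmitted word and the coset code, every competing output state has expectation $d^{-n}I$. The Hayashi--Nagaoka inequality (Appendix~\ref{App:Decode}), applied to the output states themselves, shows that Rx 1 decodes $(m_1,w)$ at any total rate below $\log d$.
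\end{proof}

If the two bases coincide up to order and phases, the Tx can cancel the interference and all three users operate at capacity. For pure outputs, then, the constraint on $R_1+R_2$ is due to non-commutativity.

\appendices

\section{Auxiliary Lemmas on Comparing Channels}
\label{App:Compare}

\subsection{From One Letter to Many}

\begin{lemma}
\label{Lem:Tensor}
Let two CQ channels with the same input alphabet have outputs $O$ and $O'$. Suppose $I(A;O|U)\ge I(A;O'|U)$ for every input law and all side information. Then $I(A^n;O^n|U)\ge I(A^n;O'^n|U)$ for every $n$, every law of $A^n$ and all side information.
\end{lemma}

\begin{proof}
Replace $O_t$ by $O'_t$ for $t=1,\dots,n$ in turn. At step $t$, let $W=(O'_1,\dots,O'_{t-1},O_{t+1},\dots,O_n)$. Then
\[
I(A^n;WO_t|U)=I(A^n;W|U)+I(A_t;O_t|WU),
\]
and likewise for $O'_t$. Since $WU$ is side information for $A_t$, no step increases the information.
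\end{proof}

\subsection{One Bit with Quantum Side Information}

The next lemma carries Mrs.~Gerber's lemma \cite{WZ} over to quantum side information. It is a consequence of Frenkel's formula \cite{Frenkel}, which we use in the form given in \cite{HT}. For states $\rho,\sigma$,
\begin{equation}
\label{Eq:Frenkel}
D(\rho\|\sigma)=\log e\int_1^\infty\left[\frac{\Tr(\rho-t\sigma)_+}{t}+\frac{\Tr(\sigma-t\rho)_+}{t^2}\right]dt .
\end{equation}
The same formula holds for probability measures.

\begin{lemma}
\label{Lem:Gerber}
Let $0\le\delta\le\delta'<\frac12$, and let $U$ be any side information.
\begin{itemize}
\item[(a)] For a single bit $A$, $\ \sI_{\delta'}(A|U)\le\dfrac{1-h(\delta')}{1-h(\delta)}\,\sI_\delta(A|U)$.
\item[(b)] If $\sI_\delta(A^n|U)=n\nu_\delta(\alpha)$, then $\sI_{\delta'}(A^n|U)\ge n\nu_{\delta'}(\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\delta'=\delta*\epsilon$. By \cite{WZ}, the map $u\mapsto h(h^{-1}(u)*\epsilon)$ is convex. Hence $g=\nu_{\delta'}\circ\nu_\delta^{-1}$ is convex on $[0,1-h(\delta)]$, with endpoint values $0$ and $1-h(\delta')$. For a single bit and classical $U$, Jensen's inequality and the chord bound give
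\begin{equation}
\label{Eq:Chord}
g\bigl(\sI_\delta(A|U)\bigr)\le\sI_{\delta'}(A|U)\le\frac{1-h(\delta')}{1-h(\delta)}\,\sI_\delta(A|U).
\end{equation}

Now let $U$ be quantum, with conditional states $\omega_0,\omega_1$. Their testing region is
\[
\{(\Tr L\omega_0,\Tr L\omega_1):0\le L\le I\}.
\]
It is compact, convex and symmetric about $(\frac12,\frac12)$. Its upper boundary is a continuous, concave, nondecreasing function $\beta$ on $[0,1]$ with $\beta(1)=1$. Let $V\in[0,1]$ be uniform given $A=0$, and have distribution function $\beta$ given $A=1$. By the Neyman--Pearson lemma, these two laws have the same testing region.

The support function of the region is $(a,b)\mapsto\Tr(a\omega_0+b\omega_1)_+$. By \eqref{Eq:Frenkel}, it determines the relative entropy of $\omega_0$ and of $\omega_1$ with respect to every mixture of the two. Hence $I(A;U)=I(A;V)$ for every law of $A$. For the output $Y$ of any classical channel with input $A$, it follows that
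\[
I(A;Y|U)=I(A;Y)+I(A;U|Y)-I(A;U)=I(A;Y|V).
\]
So \eqref{Eq:Chord} holds for quantum $U$, which proves (a).

For (b), let $Y=A\oplus N_\delta$ and $Y'=Y\oplus N_\epsilon$ in each coordinate. The chain rule, data processing, \eqref{Eq:Chord} and convexity give
\[
\sI_{\delta'}(A^n|U)\ge\sum_tI(A_t;Y'_t|Y^{t-1}U)\ge\sum_tg\bigl(I(A_t;Y_t|Y^{t-1}U)\bigr)\ge n\,g\bigl(\sI_\delta(A^n|U)/n\bigr).\qedhere
\]
\end{proof}

\subsection{The XOR of Two Dependent Vectors}

\begin{lemma}
\label{Lem:XOR}
For jointly distributed $A,A'\in\F^n$, all side information $U$ and every $\delta\in[0,\frac12]$,
\[
\sI_\delta(A\oplus A'|U)\le\sI_\delta\bigl((A,A')|U\bigr)\le\sI_\delta(A|U)+\sI_\delta(A'|U).
\]
\end{lemma}

\begin{proof}
The second inequality is subadditivity of conditional entropy. For the first, Lemma~\ref{Lem:Tensor} lets us take $n=1$.

List the values of $(A,A')$ as $00,01,11,10$. Let $\omega_1,\dots,\omega_4$ be the corresponding states of $U$, multiplied by their probabilities. With $f(x)=x\log x$, define for $w\in[0,\infty)^4$
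\[
\Phi(w)=\Tr f\Bigl(\sum_iw_i\omega_i\Bigr)-\sum_i\Tr f(w_i\omega_i).
\]
This function is homogeneous of degree one. For a classical channel $W$ with output $Y$, we have $H(AA'|YU)=\sum_y\Phi(W(y|\cdot))$.

For positive semidefinite $K,P,Q$,
\[
\Tr f(K+P)+\Tr f(K+Q)\le\Tr f(K+P+Q)+\Tr f(K).
\]
Indeed, for $K>0$ the right side minus the left equals $\int_0^1\Tr P[\log(K+tP+Q)-\log(K+tP)]\,dt$. This is nonnegative because $\log$ is operator monotone, and the general case follows by continuity. Taking $K=\sum_i\min\{u_i,v_i\}\omega_i$, $P=\sum_i(u_i-v_i)_+\omega_i$ and $Q=\sum_i(v_i-u_i)_+\omega_i$, we obtain
\begin{equation}
\label{Eq:Super}
\Phi(u)+\Phi(v)\le\Phi(u\vee v)+\Phi(u\wedge v),
\end{equation}
where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

Let $\bar\delta=1-\delta$. A BSC acting on $A\oplus A'$ has likelihood vectors $e=(\bar\delta,\delta,\bar\delta,\delta)$ and $e'=(\delta,\bar\delta,\delta,\bar\delta)$. For two BSCs acting on $A$ and $A'$, the outputs $00$ and $11$ have likelihood vectors
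\[
(\bar\delta^2,\delta\bar\delta,\delta^2,\delta\bar\delta)\qquad\text{and}\qquad(\delta^2,\delta\bar\delta,\bar\delta^2,\delta\bar\delta).
\]
Their maximum is $\bar\delta e$ and their minimum is $\delta e'$. For the outputs $01$ and $10$, the maximum is $\bar\delta e'$ and the minimum is $\delta e$. By \eqref{Eq:Super} and homogeneity, the equivocation of the pair of BSCs is at most $\Phi(e)+\Phi(e')$. This is the equivocation of the BSC acting on $A\oplus A'$.
\end{proof}

\section{The Decoder of Rx 1}
\label{App:Decode}

The argument follows the analysis of superposition coding in \cite{SW}, and needs only pairwise independence of the basis words. We use the Hayashi--Nagaoka inequality \cite{HN}: if $0\le T\le I$ and $T'\ge0$, then
\[
I-(T+T')^{-1/2}T(T+T')^{-1/2}\le2(I-T)+4T'.
\]

\begin{lemma}
\label{Lem:Decode}
Let the words $S(w)\in\F^n$, for $2^{n\lambda}$ indices $w$, be uniform and pairwise independent. Let the words $X(m,w)$, for $2^{nR}$ indices $m$, be IID $\Ber(\tau)$ and independent of everything else. Suppose $R<C_1$ and $R+\lambda<J$. Then $(m,w)$ can be decoded from $\rho_{X(m,w),S(w)}$ with vanishing expected error.
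\end{lemma}

\begin{proof}
For words, $\rho_{x,s}$ and $\psi_{y,s}$ denote tensor products. Let $T_{x,s}$ be the sum of the orthogonal projectors $\psi_{y,s}$ over all $y$ such that $(x,y)$ is jointly typical for $(X,X\oplus N_{\delta_1})$, where $X\sim\Ber(\tau)$. The mean output is $\bar\rho^{\otimes n}$ with $H(\bar\rho)=J+h(\delta_1)$. Let $\Pi$ be its typical projector.

Given $\epsilon>0$, choose the typicality parameters small enough that
\[
\Tr T_{x,s}\le2^{n(h(\delta_1)+\epsilon)},\qquad
\E_X\,T_{X,s}\le2^{-n(C_1-\epsilon)}I,\qquad
\Pi\bar\rho^{\otimes n}\Pi\le2^{-n(H(\bar\rho)-\epsilon)}I .
\]
The middle bound is the classical joint typicality lemma, since the operators involved are diagonal in the basis $s$.

Let $\rho$ and $T$ be the state and the projector of the transmitted pair. Then $\E\Tr T\rho\to1$ and $\E\Tr\Pi\rho\to1$. Decode with the square-root measurement of the projectors $T_{X(m,w),S(w)}$. By the gentle operator lemma, replacing $\rho$ by $\Pi\rho\Pi$ changes the expected error by $o(1)$. The Hayashi--Nagaoka inequality then bounds the expected error by
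\[
o(1)+4\sum_{(m',w')\ne(m,w)}\E\Tr\bigl[T_{X(m',w'),S(w')}\,\Pi\rho\Pi\bigr].
\]
A term with $w'=w$ is at most $2^{-n(C_1-\epsilon)}$, by the middle bound. For $w'\ne w$ the projector is independent of $\rho$, so the other two bounds give at most $2^{-n(J-2\epsilon)}$. For small $\epsilon$ the sum tends to zero.
\end{proof}

\end{document}
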